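# A Short Proof of the $O((\kappa+1)n^3L)$ Bound for a Corrected Affine Scaling Algorithm for the $P_*(\kappa)$-Matrix Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Huang and Zhou stated that a Dikin-type algorithm with high-order correctors and rank-one updating solves the $P_*(\kappa)$-matrix linear complementarity problem (LCP) in $O((\kappa+1)\sqrt nL)$ iterations and $O((\kappa+1)n^3L)$ operations. We show that their algorithm can stall as printed, correct it, and give a short self-contained proof of both bounds for the corrected algorithm. As in their paper, $\kappa$ and a strictly feasible starting point in an $\ell_\infty$ neighborhood of the central path are given. The constants depend on the width of this neighborhood and on the exponent in the search direction.

*Key words:* linear complementarity problem, $P_*(\kappa)$-matrix, affine scaling, rank-one updating

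## 1. Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the LCP asks for $x,s\in\mathbb R^n$ with

$$s=Mx+q,\qquad x^Ts=0,\qquad (x,s)\ge0. \tag{1}$$

Throughout, $M$ is a $P_*(\kappa)$-matrix [6] for a given $\kappa\ge0$, which means that

$$y^TMy\ \ge\ -4\kappa\sum_{i}\max\{y_i(My)_i,\,0\}\qquad\text{for all }y\in\mathbb R^n. \tag{2}$$

The case $\kappa=0$ is the monotone LCP.

Monteiro, Adler and Resende [11] analyzed primal-dual affine scaling and its power series extension. Jansen, Roos and Terlaky [2, 3] introduced the Dikin-type directions, which were extended to $P_*(\kappa)$-matrices in [1] and given high-order correctors in [4]. Rank-one updating is due to Karmarkar [5] and was applied to monotone problems in [7, 10]. Wang, Huang and Zhou [13] combined these techniques in a method of order $r\le\sqrt n$. For reducing the gap $x^Ts$ from $\varepsilon_0$ to $\varepsilon$, they stated the bounds

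$$O\Big((\kappa+1)\,n^{\frac{r+1}{2r}}\log\frac{\varepsilon_0}{\varepsilon}\Big)\ \text{iterations},\qquad O\Big((\kappa+1)(n^{2.5}+rn^2)\,n^{\frac{r+1}{2r}}\log\frac{\varepsilon_0}{\varepsilon}\Big)\ \text{operations}.$$

Other methods also need only $O((\kappa+1)\sqrt nL)$ iterations [6, 8]. Recently Ma, Végh and Vladu [9] gave a simple proof of this for Newton steps in an $\ell_2$ neighborhood of radius $O(1/(\kappa+1))$, and also obtained a bound with better dependence on $\kappa$. Their results count linear system solves and concern a different algorithm.

In this paper we prove both bounds of [13], for the same problems, starting points, orders and exponents. The algorithm has to be corrected first, because **the theorems of [13] are false for the algorithm as printed** (Section 5). We add one term to the corrector equation, tie the updating tolerance to the step length, and delete a factor from the step.

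The analysis in [13] bounds each corrector by a Catalan number, sums the remainder in two regimes, checks the neighborhood by cases, and then estimates another series to apply an updating result of [10]. Here one induction on a weighted norm gives the remainder, positivity and the distance moved. Concavity of a scalar function handles the neighborhood, and the triangle inequality counts the updates. The weighted norm is a form of Cauchy's method of majorants. The added corrector term follows the idea of the simplified Newton method, which was used for LCPs in [12].

## 2. An $r$-Order Algorithm

Products, quotients, powers, absolute values and inequalities of vectors are taken componentwise. We write $e$ for the all-ones vector and $\|\cdot\|$ for the Euclidean norm. For a pair $(x,s)$, let $w=xs$ and $\mu=x^Ts/n$.

Fix $\beta\in(0,1)$, $\ell\ge1$ and an integer $r\ge1$. Put $a=1-\beta$, $b=1+\beta$ and

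$$\mathcal N_\infty(\beta)=\{(x,s)>0:\ s=Mx+q,\ \ a\mu e\le w\le b\mu e\}.$$

The tolerance $\gamma$ and the step length $\alpha$ are defined by

$$\chi=2\sqrt{\frac{1+2\kappa}{a}},\qquad \lambda=\frac{18(\ell+1)b^\ell}{a\beta}\,n^{\frac1{2r}},\qquad \gamma=\frac1{8\chi\lambda},\qquad \alpha=\frac1{16\chi^2\lambda}. \tag{3}$$

The input is a pair $(x^0,s^0)\in\mathcal N_\infty(\beta)$ with gap $\varepsilon_0=(x^0)^Ts^0$, and an accuracy $0<\varepsilon\le\varepsilon_0/2$.

**Step 0.** Let $k:=0$.

**Step 1.** Let $(x,s):=(x^k,s^k)$. Stop if $x^Ts<\varepsilon$.

**Step 2.** Take any positive pair $(\tilde x,\tilde s)$ with

$$|x-\tilde x|\le\gamma\tilde x,\qquad |s-\tilde s|\le\gamma\tilde s. \tag{4}$$

**Step 3.** With $h=w^{\ell+1}/\|w^\ell\|$, solve

$$d_s^{(1)}=Md_x^{(1)},\qquad \tilde s\,d_x^{(1)}+\tilde x\,d_s^{(1)}=-h. \tag{5}$$

**Step 4.** For $j=2,\dots,r$, solve $d_s^{(j)}=Md_x^{(j)}$ together with

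$$\tilde s\,d_x^{(j)}+\tilde x\,d_s^{(j)}=-\sum_{i=1}^{j-1}d_x^{(i)}d_s^{(j-i)}-\frac1\alpha\Big[(s-\tilde s)\,d_x^{(j-1)}+(x-\tilde x)\,d_s^{(j-1)}\Big]. \tag{6}$$

**Step 5.** Let $x^+=x+\sum_{j=1}^r\alpha^jd_x^{(j)}$ and $s^+=s+\sum_{j=1}^r\alpha^jd_s^{(j)}$.

**Step 6.** Let $(x^{k+1},s^{k+1}):=(x^+,s^+)$, increase $k$ by one, and return to Step 1.

In [13] the bracket in (6) is absent, $\gamma\in(0,1)$ is a free constant, and the sums in Step 5 are multiplied by $1+\gamma$. The bracket lets each corrector cancel the error that the approximate scaling caused in the previous direction. With exact scaling, $(\tilde x,\tilde s)=(x,s)$, it vanishes and the directions are exactly those of [13].

Let $\tilde w=\tilde x\tilde s$. Since $\gamma\le1/8$, condition (4) gives $\frac34w\le\tilde w\le\frac43w$. Hence, for $(x,s)\in\mathcal N_\infty(\beta)$,

$$w\le2\tilde w,\qquad \tfrac34a\mu e\le\tilde w\le3\mu e. \tag{7}$$

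After $d_s^{(j)}$ is eliminated, all $r$ systems have the matrix $A=\operatorname{diag}(\tilde s)+\operatorname{diag}(\tilde x)M$. The following standard estimate (cf. [6]) is the only place where the analysis uses (2).

**Lemma 1.** *The matrix $A$ is nonsingular for every positive pair $(\tilde x,\tilde s)$. If (7) holds, then for every $d\in\mathbb R^n$ the vectors $u=d/\tilde x$ and $v=(Md)/\tilde s$ satisfy*

$$\|u\|,\ \|v\|\le\chi\|u+v\|.$$

*Proof.* Put $p=u+v=(Ad)/\tilde w$. We have $d_i(Md)_i=\tilde w_iu_iv_i\le\tilde w_ip_i^2/4$, so (2) gives

$$\sum_i\tilde w_i(u_i^2+v_i^2)=\sum_i\tilde w_ip_i^2-2d^TMd\le(1+2\kappa)\sum_i\tilde w_ip_i^2 .$$

In particular, $Ad=0$ forces $d=0$. Under (7), $\max_i\tilde w_i/\min_i\tilde w_i\le4/a$, and the estimate follows. ∎

## 3. The Iteration Complexity

In Sections 3 and 4, implied constants depend only on $\beta$ and $\ell$.

**Theorem 1.** *For every $r\ge1$ and all choices in Step 2, the algorithm of Section 2 keeps its iterates in $\mathcal N_\infty(\beta)$ and reaches $x^Ts<\varepsilon$ in*

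$$O\Big((\kappa+1)\,n^{\frac{r+1}{2r}}\log\frac{\varepsilon_0}\varepsilon\Big)$$

*iterations.*

Consider one iteration from $(x,s)\in\mathcal N_\infty(\beta)$, and call $z=w-\alpha h$ its target. Lemma 2 shows that $x^+s^+$ is close to the target. Lemma 3 shows that the target satisfies the neighborhood inequalities with a margin.

**Lemma 2.** *We have*

$$\Big\|\frac{x^+-x}{\tilde x}\Big\|\le2\gamma,\qquad \Big\|\frac{s^+-s}{\tilde s}\Big\|\le2\gamma,\qquad \|x^+s^+-z\|\le6\alpha\mu\lambda^{-r}.$$

*Proof.* Let $\xi=x/\tilde x-e$, $\eta=s/\tilde s-e$ and $p=-\alpha h/\tilde w$. Then $|\xi|,|\eta|\le\gamma e$. Also $\|p\|\le2\alpha$ by (7), because $h/w$ is a unit vector. For $0\le m\le r$, define polynomials in $t$ with vector coefficients:

$$U_m=\sum_{j=1}^m(\alpha t)^j\frac{d_x^{(j)}}{\tilde x},\qquad V_m=\sum_{j=1}^m(\alpha t)^j\frac{d_s^{(j)}}{\tilde s},\qquad Q_m=U_mV_m+t(\eta U_m+\xi V_m).$$

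Multiply the $j$-th equation of (5)–(6) by $(\alpha t)^j/\tilde w$ and sum over $j\le m+1$. This gives

$$U_{m+1}+V_{m+1}=tp-[Q_m]_{\le m+1}\qquad(0\le m<r), \tag{8}$$

where the subscript on the bracket indicates which degrees are kept.

For $P=\sum_jP_jt^j$, put $\|P\|_\lambda=\sum_j\lambda^j\|P_j\|$. This norm is submultiplicative, since $\|uv\|\le\|u\|\|v\|$, and it does not increase when terms are dropped. Let $B=1/(4\chi)$. By (3),

$$2\lambda\gamma=B,\qquad \lambda\alpha=B^2.$$

We claim that $\|U_m\|_\lambda,\|V_m\|_\lambda\le B$ for all $m\le r$. This is clear for $m=0$. If it holds for $m$, then

$$\|Q_m\|_\lambda\le B^2+2\lambda\gamma B=2B^2. \tag{9}$$

For $m<r$, Lemma 1 applied to each coefficient of (8) now gives

$$\|U_{m+1}\|_\lambda,\ \|V_{m+1}\|_\lambda\le\chi(2\lambda\alpha+2B^2)=4\chi B^2=B.$$

This proves the claim, and with it (9) for all $m\le r$.

Since $U_r$ and $V_r$ have no constant term and $\lambda\ge1$, we get $\|U_r(1)\|,\|V_r(1)\|\le B/\lambda=2\gamma$. These are the first two assertions.

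For the third, expand $x^+s^+/\tilde w=(e+\xi+U_r(1))(e+\eta+V_r(1))$. The polynomials $Q_r$ and $Q_{r-1}$ agree through degree $r$, so (8) yields

$$\frac{x^+s^+-w}{\tilde w}=(U_r+V_r+Q_r)(1)=p+[Q_r]_{>r}(1).$$

By (9), the last term has norm at most $2B^2\lambda^{-r-1}=2\alpha\lambda^{-r}$. Multiplying by $\tilde w\le3\mu e$ finishes the proof. ∎

**Lemma 3.** *Let $\tau=\alpha\mu^\ell/\|w^\ell\|$ and $\bar z=e^Tz/n$. Then $\tau\ge\alpha/(b^\ell\sqrt n)$ and $\bar z\le(1-\tau)\mu$, and for every $i$,*

$$z_i-a\bar z\ge a\beta\tau\mu,\qquad b\bar z-z_i\ge a\beta\tau\mu .$$

*Proof.* The statement is homogeneous in $w$, so let $\mu=1$. Then $1\le\max_iw_i\le b$, which gives $\alpha/(b^\ell\sqrt n)\le\tau\le\alpha$. In particular, $\tau(\ell+1)b^\ell\le1$ by (3).

As in [2, 3], write $z_i=f(w_i)$ with $f(y)=y-\tau y^{\ell+1}$. On $[a,b]$ the function $f$ is increasing and concave, so it lies above its chord and below its tangent at $1$. The $w_i$ lie in $[a,b]$ and have mean $1=(a+b)/2$. Therefore

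$$f(a)\le z_i\le f(b),\qquad \tfrac12\big(f(a)+f(b)\big)\le\bar z\le f(1)=1-\tau .$$

Using $a^\ell\le a$ and $b^\ell\ge b$, we obtain

$$z_i-a\bar z\ge f(a)-af(1)=\tau a(1-a^\ell)\ge a\beta\tau,$$

$$b\bar z-z_i\ge\tfrac12\big(bf(a)-af(b)\big)=\tfrac12\tau ab\,(b^\ell-a^\ell)\ge a\beta\tau .\qquad∎$$

*Proof of Theorem 1.* The step preserves $s=Mx+q$. By (4) and Lemma 2, $x^+\ge(1-3\gamma)\tilde x>0$, and likewise $s^+>0$.

Let $\delta=a\beta\tau\mu/3$. Since $\lambda^r\ge18b^\ell\sqrt n/(a\beta)$, Lemmas 2 and 3 give $\|x^+s^+-z\|\le\delta$. Thus each $x_i^+s_i^+$ is within $\delta$ of $z_i$, and their mean $\mu^+$ is within $\delta$ of $\bar z$. Passing from $z$ to $x^+s^+$ reduces each of the margins $3\delta$ in Lemma 3 by at most $(1+b)\delta\le3\delta$. Hence $(x^+,s^+)\in\mathcal N_\infty(\beta)$. Moreover,

$$\mu^+\le(1-\tau)\mu+\delta\le\Big(1-\frac\tau2\Big)\mu\le\Big(1-\frac{\alpha}{2b^\ell\sqrt n}\Big)\mu .$$

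So the algorithm stops within $\lceil2b^\ell\sqrt n\,\alpha^{-1}\log(\varepsilon_0/\varepsilon)\rceil$ iterations. By (3), $\alpha^{-1}=O((\kappa+1)n^{1/(2r)})$. ∎

## 4. The Total Computational Complexity

We count operations on real numbers. Each power or root needed to form $h$ and the parameters (3) counts as one operation. Step 2 is now carried out by the rule of [13], with the tolerance $\gamma$ from (3).

**The Rank-One Updating.** Start with $(\tilde x^0,\tilde s^0)=(x^0,s^0)$. After iteration $k$, *refresh* every index $i$ for which

$$|x_i^{k+1}-\tilde x_i^k|>\gamma\tilde x_i^k\quad\text{or}\quad|s_i^{k+1}-\tilde s_i^k|>\gamma\tilde s_i^k,$$

by setting $(\tilde x_i^{k+1},\tilde s_i^{k+1})=(x_i^{k+1},s_i^{k+1})$. Leave the other entries unchanged. Then (4) holds at every iteration.

**Theorem 2.** *With this rule and $1\le r\le n$, the algorithm of Section 2 uses*

$$O\Big((\kappa+1)(n^{2.5}+rn^2)\,n^{\frac{r+1}{2r}}\log\frac{\varepsilon_0}\varepsilon\Big)$$

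*operations. For $r=\lfloor\sqrt n\rfloor$, it uses $O((\kappa+1)\sqrt n\log(\varepsilon_0/\varepsilon))$ iterations and $O((\kappa+1)n^3\log(\varepsilon_0/\varepsilon))$ operations.*

**Lemma 4.** *At most $4\sqrt n\,K$ refreshes occur in the first $K$ iterations.*

*Proof.* Let

$$\Delta_i^k=\frac{|x_i^{k+1}-x_i^k|}{\tilde x_i^k}+\frac{|s_i^{k+1}-s_i^k|}{\tilde s_i^k}.$$

By Lemma 2 and the Cauchy–Schwarz inequality, $\sum_{k<K}\sum_i\Delta_i^k\le4\gamma\sqrt n\,K$.

Suppose that index $i$ is initialized or refreshed at iterate $k_0$, and next refreshed at iterate $k_1$. For $k_0\le k<k_1$, the denominators in $\Delta_i^k$ equal $x_i^{k_0}$ and $s_i^{k_0}$. The triangle inequality therefore gives $\sum_{k_0\le k<k_1}\Delta_i^k>\gamma$. Different refreshes use disjoint sets of terms, and the bound follows. ∎

*Proof of Theorem 2.* Compute $A^{-1}$ once, in $O(n^3)$ operations. Refreshing index $i$ changes only row $i$ of $A$, say by $g^T$, and the new matrix is nonsingular by Lemma 1. With $e_i$ the $i$-th unit vector, the Sherman–Morrison formula

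$$(A+e_ig^T)^{-1}=A^{-1}-\frac{(A^{-1}e_i)(g^TA^{-1})}{1+g^TA^{-1}e_i}$$

updates the inverse in $O(n^2)$ operations.

Given $A^{-1}$, an iteration costs $O(rn^2+r^2n)=O(rn^2)$. By Lemma 4, $K$ iterations cost

$$O\big(n^3+K(n^{2.5}+rn^2)\big).$$

Substituting the bound on $K$ from Theorem 1 gives the first assertion, since the resulting second term absorbs $n^3$. If $r=\lfloor\sqrt n\rfloor$, then $\sqrt n<r+1\le2^r$, so $n^{1/(2r)}\le2$. This gives the second. ∎

For rational data of size $L$ with $\log(\varepsilon_0/\varepsilon)=O(L)$, the bounds for $r=\lfloor\sqrt n\rfloor$ become $O((\kappa+1)\sqrt nL)$ iterations and $O((\kappa+1)n^3L)$ operations. They hold for every $n$ and every $\beta\in(0,1)$. The additional conditions on $\beta$ in [13, Section 4] are not needed.

## 5. The Need for a Correction

This section is not used in the proofs above. It concerns the printed algorithm of [13], which has a fixed $\gamma$, no bracket in (6), and the factor $1+\gamma$ in Step 5. Its analysis requires each step length $\alpha>0$ to keep the iterate in $\mathcal N_\infty(\beta)$.

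The error occurs in [13, (8)], where $sd_x+xd_s$ is replaced by $(1+\gamma)(\tilde sd_x+\tilde xd_s)$, first as an upper bound and later as an equality. Neither is valid in general, since the directions have no fixed sign. The first example refutes Theorem 1 of [13].

**Example 1 (no step is admissible).** Take $\beta=1/4$ and $\gamma=1/10$, the values suggested in [13]. Let $\ell=1$, let $r$ be arbitrary, and let $n\ge8$ be even. Put

$$M=0,\qquad q=s=e,\qquad \tilde x=x=(\tfrac54,\tfrac34,\dots,\tfrac54,\tfrac34),\qquad \tilde s=e/\sigma,$$

where $\sigma=(0.9,1.1,1.1,\dots,1.1)$. Then $(x,s)\in\mathcal N_\infty(\beta)$ and (4) holds. Every $d_s^{(j)}$ is zero, so all correctors vanish, and $x^+s^+=x-\theta\sigma x^2$ with $\theta=(1+\gamma)\alpha/\|x\|$. Consequently

$$x_1^+s_1^+-\frac54\mu^+=\frac54\,\theta\Big(\frac7{160}-\frac5{16n}\Big)>0 .$$

Every positive step therefore leaves $\mathcal N_\infty(\beta)$.

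The second example uses the updating rule and the step lengths of [13], and so also refutes Theorem 2 there.

**Example 2 (the updating rule does not help).** Fix $\beta,\gamma\in(0,1)$, $\ell$, $r$ and an even $n$. Constants may depend on these, but not on the large parameter $c$ or on the iteration number. Let $M$ be block diagonal with blocks $\begin{pmatrix}1&c\\0&1\end{pmatrix}$, and put

$$x^0=s^0=(\sqrt a,\sqrt b,\dots,\sqrt a,\sqrt b),\qquad q=s^0-Mx^0 .$$

In one block, $y_1(My)_1\ge-\frac{c^2}4y_2(My)_2$, with equality at $y=(-c/2,1)$. So $M$ is a $P_*(c^2/16)$-matrix, and every valid $\kappa$ satisfies $1+4\kappa\ge c^2/4$. The step lengths [13, (21), (23)] are therefore $O(c^{-2})$. We allow any step lengths of this order, and arbitrary step lengths if $r=1$.

We claim that, for large $c$, no refresh occurs while the iterates stay in $\mathcal N_\infty(\beta)$. Their gap then remains at least $(1-\gamma)^2\varepsilon_0$.

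All blocks evolve identically, so consider the first. Suppose that the first $k$ steps used $\tilde x=\tilde s=x^0$. In these steps, (4) keeps the entries of $h$ between positive constants. By induction on $j$, the second entries of $d_x^{(j)},d_s^{(j)}$ are $O(1)$ and their first entries are $O(c^j)$.

The first direction lowers $x_2=s_2$ by $\Theta(\alpha)$ and also lowers $x_1+s_1$. The correctors, if any, change these two quantities by $O(\alpha^2)$ and $O(c^2\alpha^2)=O(\alpha)$ respectively. Summing over the steps, we find that

$$\theta=1-\frac{x_2^k}{\sqrt b},\qquad \rho=\frac{x_1^k+s_1^k}{2\sqrt a}$$

satisfy $0\le\theta<1$ and $0<\rho\le1+C\theta$ for a constant $C$.

With $c'=\frac c2\sqrt{b/a}$, feasibility gives $x_1^k/\sqrt a=\rho+c'\theta$ and $s_1^k/\sqrt a=\rho-c'\theta$. The neighborhood condition $w_1\ge a\mu$ is equivalent to $w_1/a\ge w_2/b$. Hence

$$(1-\theta)^2+(c'\theta)^2\le\rho^2\le(1+C\theta)^2 .$$

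This forces $\theta=O(c^{-2})$ and $\rho=1+O(c^{-2})$. Every entry of $(x^k,s^k)$ is then within a factor $1+O(1/c)$ of its initial value. For large $c$ no refresh is triggered, and the claim follows by induction on $k$.

When $r=1$ there are no correctors to modify. Example 2 thus also shows that changing the correctors and step lengths alone cannot repair the theorems for all orders. The tolerance must depend on the problem, as it does through $\kappa$ in (3).

## References

[1] Illés, T., Roos, C., Terlaky, T., Polynomial affine-scaling algorithms for $P_*(\kappa)$ linear complementarity problems, in *Recent Advances in Optimization*, Lecture Notes in Economics and Mathematical Systems, Vol. 452, Springer, 1997, 119–137.

[2] Jansen, B., Roos, C., Terlaky, T., A polynomial primal-dual Dikin-type algorithm for linear programming, *Math. Oper. Res.*, **21** (1996), 341–353.

[3] Jansen, B., Roos, C., Terlaky, T., A family of polynomial affine scaling algorithms for positive semidefinite linear complementarity problems, *SIAM J. Optim.*, **7** (1997), 126–140.

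[4] Jansen, B., Roos, C., Terlaky, T., Ye, Y., Improved complexity using higher-order correctors for primal-dual Dikin affine scaling, *Math. Programming*, **76** (1997), 117–130.

[5] Karmarkar, N., A new polynomial-time algorithm for linear programming, *Combinatorica*, **4** (1984), 373–395.

[6] Kojima, M., Megiddo, N., Noma, T., Yoshise, A., *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Computer Science, Vol. 538, Springer, 1991.

[7] Kojima, M., Mizuno, S., Yoshise, A., A polynomial-time algorithm for a class of linear complementarity problems, *Math. Programming*, **44** (1989), 1–26.

[8] Liu, X., Potra, F.A., Corrector-predictor methods for sufficient linear complementarity problems in a wide neighborhood of the central path, *SIAM J. Optim.*, **17** (2006), 871–890.

[9] Ma, H., Végh, L.A., Vladu, A., Newton steps are faster for linear complementarity problems, arXiv:2611.07815, 2026.

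[10] Monteiro, R.D.C., Adler, I., Interior path following primal-dual algorithms. Part II: Convex quadratic programming, *Math. Programming*, **44** (1989), 43–66.

[11] Monteiro, R.D.C., Adler, I., Resende, M.G.C., A polynomial-time primal-dual affine scaling algorithm for linear and convex quadratic programming and its power series extension, *Math. Oper. Res.*, **15** (1990), 191–214.

[12] Potra, F.A., A path-following method for linear complementarity problems based on the affine invariant Kantorovich theorem, ZIB-Report 00-30, Berlin, 2000.

[13] Wang, Z.-M., Huang, Z.-H., Zhou, K.-P., An asymptotical $O((k+1)n^3L)$ affine scaling algorithm for the $P_*(k)$-matrix linear complementarity problem, *J. Comput. Math.*, **19** (2001), 177–186.
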